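# UCQ-Definability in OBDM with DL-Lite$_{\mathcal R}$ Ontologies and GLAV Mappings Is $\Pi_3^p$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query definability in Ontology-based Data Management (OBDM) asks whether a given dataset is the set of certain answers of some query over the ontology. For DL-Lite$_{\mathcal R}$ ontologies, GLAV mappings, and unions of conjunctive queries (UCQs), Cima, Croce, and Lenzerini gave a coNExpTime upper bound and stated that it is tight. Our first contribution is to prove that the problem is $\Pi_3^p$-complete, so the stated lower bound fails unless NExpTime $=\Sigma_3^p$. The result extends to the fragments of normalized $\mathcal{ELHI}_\bot$ with polynomial-time fact entailment. Our second contribution is to locate the source of this complexity: we classify the problem by three parameters of the mapping, and show that hardness persists over a fixed database. For conjunctive queries and empty ontologies, we show that definability rises from $\Pi_3^p$-complete for one tuple to coNExpTime-complete for two.

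## 1 Introduction

Query definability is the task of recovering a query from its answers. It arises whenever a user can list the tuples of interest more easily than describe them. Over relational databases, deciding whether a defining query exists is coNP-complete for unions of conjunctive queries (UCQs) [1, 5] and coNExpTime-complete for conjunctive queries (CQs) [22, 23].

We study this task in Ontology-based Data Management (OBDM) [20]. Here a database $D$ is accessed through an ontology $\mathcal O$, to which it is linked by a mapping $\mathcal M$. A query over $\mathcal O$ is a *perfect characterization* of a dataset $\lambda$ if its certain answers are exactly the tuples of $\lambda$. QDEF is the problem of deciding whether such a query exists.

Definability under ontologies without mappings was studied in [13, 14, 15]. Cima, Croce, and Lenzerini [9] added mappings, and later extended their framework to separability [10]. For DL-Lite$_{\mathcal R}$ and UCQs, they show that QDEF is coNP-complete for LAV mappings and $\Theta_2^p$-complete for GAV mappings. For the general case of GLAV mappings, their Theorem 8 states coNExpTime-completeness. We know of no better upper bound in the literature.

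We start from the homomorphism test of [9] and differ in how we carry it out. That work builds the exponentially large result $\mathcal M(D)$ of applying the mapping, and guesses a witness of exponential size. We use the fact that $\mathcal M(D)$ consists of small blocks that overlap only in the polynomially many constants of $D$.

Testing homomorphisms block by block is an idea of Fagin, Kolaitis, and Popa [12], and a similar quantifier pattern underlies the $\Pi_2^p$-completeness of checking tuple-generating dependencies [19]. In those settings constants stay fixed and the target is given explicitly. In ours, constants may be sent to anonymous elements of an infinite structure that is given only implicitly.

Our results, all for combined complexity, are the following.

- QDEF for UCQs and GLAV mappings is $\Pi_3^p$-complete for DL-Lite$_{\mathcal R}$, and for every tractable Horn language in the sense of Section 2, such as $\mathcal{ELH}_\bot$. Hardness needs only an empty ontology, one role, and one mapping assertion with one existential variable. We also identify the gap in the coNExpTime-hardness argument of [9].
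- For the same ontology languages and UCQs, bounding three natural parameters of the mapping gives a trichotomy between coNP, $\Theta_2^p$, and $\Pi_3^p$.
- For CQs, GLAV mappings, and empty ontologies, QDEF is $\Pi_3^p$-complete for one tuple and coNExpTime-complete for two. Both lower bounds hold over a fixed database.
- For consistent systems with tractable Horn ontologies and GLAV mappings, the best UCQ approximations of a dataset can be computed in polynomial working space. Their size is necessarily exponential in the worst case.

Sections 2 and 3 fix notation and recall the framework. Section 4 shows how to verify the homomorphism test, and Sections 5 and 6 apply this to existence and computation. Section 7 lists some remaining questions.

## 2 Preliminaries

*Databases, Datasets, and Queries:* An $\mathcal S$-database $D$ is a finite set of facts over a relational schema $\mathcal S$. We write $dom(F)$ for the set of terms occurring in a set $F$ of atoms, and assume $dom(D)\neq\emptyset$. A *$D$-dataset* of arity $n\ge1$ is a set $\lambda\subseteq dom(D)^n$, with $n$ written in unary.

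A CQ has the form $\{\vec x\mid\exists\vec y.\,\phi(\vec x,\vec y)\}$, where $\phi$ is a constant-free conjunction of atoms containing all variables of $\vec x$. The list $\vec x$ may repeat variables. A UCQ is a finite union of CQs of one arity. The CQ $query(F,\vec c)$ has body $F$ and target list $\vec c$, with all terms read as variables.

A *homomorphism* from $F$ to $F'$ is a map $h$ on terms with $h(F)\subseteq F'$. It need not fix constants. We write $(F,\vec c)\to(F',\vec b)$ if there is one with $h(\vec c)=\vec b$.

*Horn Ontologies:* A *Horn ontology* is a finite set of assertions of the forms
$$A_1\sqcap A_2\sqsubseteq A_3,\qquad \exists R.A_1\sqsubseteq A_2,\qquad A_1\sqsubseteq\exists R.A_2,\qquad R_1\sqsubseteq R_2,\qquad R_1\sqsubseteq\neg R_2 ,$$
with the usual first-order semantics. The $A_i$ are atomic concepts, including $\top$ and $\bot$. Roles are atomic roles $P$ or inverses $P^-$, and $P^-(u,v)$ stands for $P(v,u)$. This is the normal form of $\mathcal{ELHI}_\bot$, extended with role disjointness.

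A *Horn language* $\mathcal L$ is a class of Horn ontologies that contains the empty ontology over every alphabet. The problem $\mathrm{Ent}(\mathcal L)$ asks whether $\mathcal O\cup F\models\theta$, given $\mathcal O\in\mathcal L$, a finite set $F$ of atoms, and an atom $\theta$. In such entailments all terms are read as unstructured constants. We call $\mathcal L$ *tractable* if $\mathrm{Ent}(\mathcal L)$ is in P.

Ontologies in DL-Lite$_{\mathcal R}$, DL-Lite$_{horn}^{\mathcal H}$, and $\mathcal{ELH}_\bot$ can be put in this form in polynomial time by naming subconcepts. This yields conservative extensions, and the resulting languages are tractable [8, 2, 3]. For the class of all Horn ontologies, Ent is in ExpTime [16].

*Ontology-based Data Management:* A *GLAV assertion* $q_{\mathcal S}\to q_{\mathcal O}$ consists of a CQ over $\mathcal S$ and a CQ over $\mathcal O$ with the same target list. A GLAV mapping $\mathcal M$ is a finite set of such assertions. An *OBDM system* is a pair $\Sigma=\langle\langle\mathcal O,\mathcal S,\mathcal M\rangle,D\rangle$. Its models are the models of $\mathcal O$ in which, for each assertion, every answer of $q_{\mathcal S}$ over $D$ satisfies $q_{\mathcal O}$. The system is *consistent* if it has a model. The set $cert_\Sigma(q)$ of *certain answers* consists of the tuples over $dom(D)$ that satisfy $q$ in every model.

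A *trigger* is a pair $t=(m,\vec a)$, where $m\in\mathcal M$ and $\vec a$ is an answer over $D$ of the left-hand side of $m$. Its *block* $B_t$ is the set of right-hand atoms of $m$, with the target list replaced by $\vec a$ and each existential variable $z$ replaced by a *null* $z_t$. Thus nulls have names of polynomial length, and distinct blocks share only constants. We let $\mathcal M(D)$ be the union of all blocks and of $\{\top(a)\mid a\in dom(D)\}$.

*Canonical Structure:* For a finite nonempty set $F$ of atoms, $ch_{\mathcal O}(F)$ is the least superset of $F$ that

1. contains $\top(v)$ for each of its terms $v$;
2. is closed under the assertions $A_1\sqcap A_2\sqsubseteq A_3$, $\exists R.A_1\sqsubseteq A_2$, and $R_1\sqsubseteq R_2$ of $\mathcal O$, read as rules;
3. contains $R(v,vg)$ and $A_2(vg)$ whenever it contains $A_1(v)$ and $g$ is an assertion $A_1\sqsubseteq\exists R.A_2$ of $\mathcal O$. Here $vg$ is a new term.

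Its terms are words $ug_1\cdots g_k$ with $u\in dom(F)$, and $k$ is the *depth* of the term. The depths of the two terms of a role atom differ by at most one.

We use the standard properties of the chase [7, 11]. If $\mathcal O\cup F$ is satisfiable, then $ch_{\mathcal O}(F)$ is a model of it, whose atoms over $dom(F)$ are exactly the entailed ones. Put $\mathcal C=ch_{\mathcal O}(\mathcal M(D))$. The system $\Sigma$ is consistent if and only if $\mathcal O\cup\mathcal M(D)$ is satisfiable. In that case, the certain answers of a UCQ are its answers over $\mathcal C$ that consist of constants of $D$.

## 3 Framework

The notions in this section are those of [9]. Throughout, $\Sigma$ has a Horn ontology and a GLAV mapping, and $\lambda$ is a $D$-dataset of arity $n$.

**Definition 1.** A query $q$ is a *perfect*, *complete*, or *sound* $\Sigma$-characterization of $\lambda$ if $cert_\Sigma(q)$ equals, contains, or is contained in $\lambda$, respectively. A complete UCQ is *UCQ-minimally complete* if its set of certain answers is inclusion-minimal among complete UCQs. *UCQ-maximally sound* is defined dually.

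> **Problem:** QDEF($\mathcal L,\mathcal L_{\mathcal M},\mathcal Q$)
>
> **Input:** A system $\Sigma$ with ontology in $\mathcal L$ and mapping in $\mathcal L_{\mathcal M}$, and a dataset $\lambda$.
>
> **Question:** Does $\mathcal Q$ contain a perfect $\Sigma$-characterization of $\lambda$?

If $\Sigma$ is inconsistent, the answer is positive exactly when $\lambda=dom(D)^n$. For consistent systems and $\vec c,\vec b\in dom(D)^n$, define
$$q_{\vec c}=query(\mathcal M(D),\vec c),\qquad\qquad \vec c\preceq\vec b\iff(\mathcal M(D),\vec c)\to(\mathcal C,\vec b).$$
An empty union stands for a CQ with a $\bot$-atom. The next proposition is the test of [9, Section 5]; see also [14] for the case without mappings. We include the proof because our ontologies are more general.

**Proposition 1.** *Let $\Sigma$ be consistent.*

1. *$cert_\Sigma(q_{\vec c})=\{\vec b\mid\vec c\preceq\vec b\}$, and this set contains $\vec c$.*
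2. *If $q$ is a UCQ, $\vec c\in cert_\Sigma(q)$, and $\vec c\preceq\vec b$, then $\vec b\in cert_\Sigma(q)$.*
3. *A perfect UCQ for $\lambda$ exists if and only if there are no $\vec c\in\lambda$ and $\vec b\in dom(D)^n\setminus\lambda$ with $\vec c\preceq\vec b$. In that case $\bigcup_{\vec c\in\lambda}q_{\vec c}$ is perfect.*

*Proof.* Item 1 follows by evaluating $q_{\vec c}$ over $\mathcal C$. For item 2, extend a homomorphism $h$ witnessing $\vec c\preceq\vec b$ by $h(vg)=h(v)g$. By induction on the construction of $\mathcal C$, this is a homomorphism from $\mathcal C$ to $\mathcal C$. Composing it with a match of $q$ at $\vec c$ gives a match at $\vec b$. In item 3, necessity follows from item 2 and sufficiency from item 1. ∎

The queries $q_{\vec c}$ use no concept introduced by normalization, so normalizing the ontology does not affect QDEF for UCQs. Also, QDEF for CQs and for UCQs coincide when $|\lambda|=1$.

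**Example 1.** Let the blocks be $\{P(c,d)\}$ and $\{A(c')\}$, and let $\lambda=\{(c)\}$. If $\mathcal O=\emptyset$, then $\{(x)\mid\exists y.\,P(x,y)\}$ is perfect. If $\mathcal O$ consists of the assertion $g=(A\sqsubseteq\exists P.\top)$, then $c\preceq c'$ and no perfect UCQ exists. The witness has to send the constant $d$ to the anonymous term $c'g$.

## 4 Verification

In this section we show how to verify $\vec c\preceq\vec b$ without constructing $\mathcal M(D)$. We first prove that few blocks suffice to derive all atoms over a small set of terms. The proof uses the familiar gluing of models of guarded rules along shared facts (cf. [7]). Let $s$ be the number of predicates in the alphabet of $\mathcal O$, counting $\top$ and $\bot$.

**Lemma 1.** *Let $\mathcal O$ be a Horn ontology, $U$ a finite nonempty set of terms, and $F$ a set of atoms over $U$. Let $B_1,\dots,B_K$ be finite sets of atoms such that every term shared by two of them lies in $U$. Then there is $I\subseteq[1,K]$ with $|I|\le s|U|^2$ such that $\mathcal O\cup F\cup\bigcup_{i\in I}B_i$ and $\mathcal O\cup F\cup\bigcup_{i=1}^KB_i$ entail the same atoms over $U$.*

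*Proof.* Assume $K\ge1$, as otherwise there is nothing to prove. Let $G(I)$ be the set of atoms over $U$ entailed by $\mathcal O\cup F\cup\bigcup_{i\in I}B_i$. Start with $I=\emptyset$, and add one index at a time for as long as some index strictly enlarges $G(I)$. This stops after at most $s|U|^2$ steps. Let $G=G(I)$ be the final set. If $G$ contains a $\bot$-atom, then it contains every atom over $U$ and we are done.

Otherwise, fix $i\in[1,K]$. Every atom over $U$ entailed by $\mathcal O\cup G\cup B_i$ belongs to $G(I\cup\{i\})=G$. Hence $\mathcal O\cup G\cup B_i$ is satisfiable, and $\mathcal I_i=ch_{\mathcal O}(G\cup B_i)$ is a model of it whose atoms over $U$ are exactly $G$. Rename the terms created by the chase so that distinct $\mathcal I_i$ share only $U$, and put $\mathcal I=\bigcup_i\mathcal I_i$.

The restriction of $\mathcal I$ to $dom(\mathcal I_i)$ is $\mathcal I_i$. Indeed, for $j\neq i$, an atom of $\mathcal I_j$ with all its terms in $dom(\mathcal I_i)$ is over $U$, and so lies in $G$. Moreover, each element of $\mathcal I$, and each pair of elements linked by a role, lies within a single $\mathcal I_i$. It follows that all assertions of $\mathcal O$ hold in $\mathcal I$.

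Thus $\mathcal I$ is a model of $\mathcal O\cup F\cup\bigcup_{i=1}^K B_i$ whose atoms over $U$ are exactly $G$. No further atom over $U$ is therefore entailed. ∎

**Lemma 2.** *For every Horn language $\mathcal L$ and systems with ontology in $\mathcal L$, the following can be checked in NP with an oracle for $\mathrm{Ent}(\mathcal L)$:*

1. *that a given system is inconsistent;*
2. *given a consistent system and an atom $\theta$ whose terms are written as words, that $\theta\in\mathcal C$.*

*Proof.* Whenever we guess a trigger, we also guess and check a homomorphism into $D$ that certifies it.

For item 1, pick $a\in dom(D)$, guess at most $s|dom(D)|^2$ triggers, and ask whether $\mathcal O$ and their blocks entail $\bot(a)$. This is correct by Lemma 1 with $U=dom(D)$ and $F=\emptyset$.

For item 2, let $W$ be the set of nonempty prefixes of the terms of $\theta$, and let $W_0$ consist of those of depth 0. List the others as $w_1,\dots,w_p$ by nondecreasing depth. Write $w_j=v_jg_j$ with $g_j=(A_j\sqsubseteq\exists R_j.A_j')$. For $0\le j\le p$, put
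$$W_j=W_0\cup\{w_1,\dots,w_j\},\qquad F_j=\{R_i(v_i,w_i),\,A_i'(w_i)\mid 1\le i\le j\}.$$
Note that $v_j\in W_{j-1}$. Let $U=dom(D)\cup W$. We guess at most $(p+1)s|U|^2+2$ triggers, let $B$ be the union of their blocks, and check that

- (a) $W_0\subseteq dom(D)\cup dom(B)$;
- (b) $\mathcal O\cup B\cup F_{j-1}\models A_j(v_j)$ for every $j\in[1,p]$;
- (c) $\mathcal O\cup B\cup F_p\models\theta$.

Suppose the checks succeed. Then $B\subseteq\mathcal C$ and $W_0\subseteq dom(\mathcal C)$. Since $\mathcal C$ is a model of $\mathcal O$, the inclusion $F_{j-1}\subseteq\mathcal C$ and (b) give $A_j(v_j)\in\mathcal C$, and hence $F_j\subseteq\mathcal C$. By induction $F_p\subseteq\mathcal C$, and (c) gives $\theta\in\mathcal C$.

Conversely, suppose $\theta\in\mathcal C$. A term $vg$ enters $\mathcal C$ only by applying $g$ to $v$. Hence $W\subseteq dom(\mathcal C)$, $F_p\subseteq\mathcal C$, and $A_j(v_j)\in\mathcal C$ for all $j$.

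*Claim.* Every atom of $\mathcal C$ over $W_j$ is entailed by $\mathcal O\cup\mathcal M(D)\cup F_j$.

*Proof of the claim.* This theory has the model $\mathcal C$. Let $\mathcal C_j=ch_{\mathcal O}(\mathcal M(D)\cup F_j)$, where $w_1,\dots,w_j$ are treated as unstructured constants. Define $h(t)=t$ if $t$ has depth 0 or lies in $W_j$, and $h(vg)=h(v)g$ for all other terms. By induction on the construction of $\mathcal C$, we have $h(\mathcal C)\subseteq\mathcal C_j$. Indeed, a rule application creating some $w_i$ with $i\le j$ produces atoms of $F_j$, and every other application can be repeated on the images in $\mathcal C_j$. Since $h$ fixes $W_j$, the atoms of $\mathcal C$ over $W_j$ belong to $\mathcal C_j$, and so are entailed. ◻

For each $j\in[0,p]$, apply Lemma 1 to $U$, $F_j$, and the family of all blocks. By the claim, the blocks selected in these $p+1$ applications together satisfy (b) and (c). At most two more blocks ensure (a). ∎

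It remains to bound the depth of the terms that we need. Let $e$ be the largest number of existential variables on the right-hand side of an assertion of $\mathcal M$. Call a term *shallow* if its depth is at most $|dom(D)|\cdot(e+1)$. Shallow terms have polynomial length.

**Lemma 3.** *For consistent $\Sigma$, we have $\vec c\preceq\vec b$ if and only if there is a map $f$ from $dom(D)$ to the shallow terms of $\mathcal C$ such that $f(\vec c)=\vec b$ and, for each trigger $t$, $f$ extends to a homomorphism from $B_t$ to $\mathcal C$ with shallow values.*

*Proof.* **If part.** Distinct blocks have no null in common. The extensions therefore combine into a homomorphism from $\mathcal M(D)$ to $\mathcal C$.

**Only-if part.** Let $h$ witness $\vec c\preceq\vec b$, and view the role atoms of $\mathcal M(D)$ as undirected edges. On each connected component that contains no entry of $\vec c$, replace $h$ by the identity. The result is still a witness, and its values on these components have depth 0.

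Every other term $u$ is reached by a simple path from an entry of $\vec c$. The path contains at most $|dom(D)|$ constants. Consecutive nulls on it belong to one block, so each constant is followed by at most $e$ nulls before the next constant or the end of the path. The path thus has at most $|dom(D)|\cdot(e+1)$ vertices. Its image under $h$ starts at depth 0, and the depth changes by at most one along each edge. So $h(u)$ is shallow. Let $f$ be the restriction of $h$ to $dom(D)$. ∎

**Theorem 1.** *Let $\mathcal L$ be a Horn language. For consistent systems with ontology in $\mathcal L$ and a GLAV mapping, $\vec c\preceq\vec b$ can be checked in $\Sigma_3^p$ with an oracle for $\mathrm{Ent}(\mathcal L)$.*

*Proof.* We check the condition of Lemma 3 in three stages.

1. Existentially choose a shallow word $f(a)$ for each $a\in dom(D)$. Check $f(\vec c)=\vec b$, and certify $\top(f(a))\in\mathcal C$ for each $a$ by Lemma 2.
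2. Universally choose an assertion and a map from its left-hand variables to $dom(D)$. Accept if this map is not a homomorphism into $D$. Otherwise it determines a trigger $t$.
3. Existentially choose shallow words for the nulls of $B_t$, and certify by Lemma 2 that the image of each atom of $B_t$ is in $\mathcal C$.

Every stage takes polynomial time. ∎

## 5 Existence

We begin with the main result, then classify restricted mappings, and finally turn to fixed databases and CQs. The reductions for Theorems 2–5 use $\mathcal O=\emptyset$ and consistent systems. In them we omit $\top$-atoms and identify $\mathcal C$ with $\mathcal M(D)$.

Deciding the truth of $\Phi=\exists X\forall Y\exists Z\,\psi$, where $\psi$ is in CNF with at most three literals per clause, is $\Sigma_3^p$-complete [21]. By adding clauses $p\vee\neg p$, we assume that every variable occurs in $\psi$. We write $\alpha,\beta,\gamma$ for assignments to $X,Y,Z$.

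**Theorem 2.** *For every tractable Horn language $\mathcal L$, and in particular for DL-Lite$_{\mathcal R}$, QDEF($\mathcal L$, GLAV, UCQ) is $\Pi_3^p$-complete. Hardness holds under all of the following restrictions at once:*

- *$\mathcal O=\emptyset$, its alphabet consists of one role, and $\lambda=\{(c)\}$;*
- *$\mathcal M$ has one assertion, and this assertion has one existential variable;*
- *no variable occurs twice in the left-hand body of the assertion.*

*Proof.* For the upper bound, we decide the complement in $\Sigma_3^p$. Guess $\vec b\in dom(D)^n\setminus\lambda$. Then either certify inconsistency by Lemma 2, or guess $\vec c\in\lambda$ and run the procedure of Theorem 1. For consistent systems this is correct by Proposition 1. For inconsistent systems it accepts exactly when such a $\vec b$ exists, which is again correct. The oracle can be removed because $\mathcal L$ is tractable.

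For the lower bound, let $\Phi$ be as above, with clauses $1,\dots,r$. We build a system $\Sigma_\Phi$ in which $\Phi$ is true if and only if $c\preceq b$ for some constant $b\neq c$. By Proposition 1, this suffices.

The constants are $c,c',d$, clause constants $k_1,\dots,k_r$, and constants $[p,0],[p,1]$ for $p\in X\cup Y$. Partition them into *layers* $L_1,\dots,L_\ell$. The first layer is $L_1=\{c,c'\}$. There is a layer $\{[x,0],[x,1]\}$ for each $x\in X$, and each remaining constant forms a layer by itself. Put
$$N_c=\{c,k_1,\dots,k_r\}\cup\{[x,0],[x,1]\mid x\in X\},\qquad N_{c'}=\{c'\}.$$
For a variable $p$ and $v\in\{0,1\}$, let $N_{p,v}$ consist of all $k_j$ such that setting $p$ to $v$ satisfies clause $j$, together with $[p,v]$ if $p\in X\cup Y$. List each of these sets as a tuple, and pad all the tuples to a common length with at least one $d$. The database has

- a binary relation $s'$ containing $L_i\times L_{i+1}$ for $1\le i<\ell$;
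- a relation $s_0$ containing the tuples of $N_c$ and $N_{c'}$;
- for each variable $p$, a relation $s_p$ containing the tuples of $N_{p,0}$ and $N_{p,1}$.

The only mapping assertion is
$$s'(u,u')\wedge s_0(\vec w_0)\wedge\bigwedge_{p}s_p(\vec w_p)\ \longrightarrow\ \exists z.\ P(u,u')\wedge\bigwedge_{w}P(z,w).$$
All left-hand variables are distinct and distinguished, and $w$ ranges over the variables of $\vec w_0$ and of all $\vec w_p$. The construction takes polynomial time.

The structure $\mathcal C$ is a directed graph. Between constants, its edges are exactly the pairs from one layer to the next. Nulls have no incoming edges, and their successor sets are exactly the sets
$$N(a,\tau)=\{d\}\cup N_a\cup\bigcup_pN_{p,\tau(p)},$$
where $a\in\{c,c'\}$ and $\tau$ is an assignment to all variables. For each $y\in Y$, a null has exactly one of $[y,0],[y,1]$ as a successor. This determines the *$Y$-assignment* of the null.

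*Claim 1.* Every homomorphism from $\mathcal C$ to $\mathcal C$ sends nulls to nulls and each layer into itself.

*Proof of the claim.* Let $L_0$ be the set of nulls. Every edge strictly increases the layer index, so a directed path with $\ell$ edges visits $L_0,\dots,L_\ell$ in order. Every term lies on such a path, because each null has a successor in $L_1$ and both $c$ and $c'$ have a null predecessor. A homomorphism sends such a path to another one. ◻

For an assignment $\alpha$, obtain $\mathcal C_\alpha$ from $\mathcal C$ by deleting every null whose $Y$-assignment $\beta$ makes $\psi(\alpha,\beta,\cdot)$ unsatisfiable, along with its atoms.

*Claim 2.* $(\mathcal C_\alpha,c)\to(\mathcal C,c')$ for every $\alpha$.

*Proof of the claim.* Let $h(c)=c'$, let $h([x,v])=[x,\alpha(x)]$ for $x\in X$, and let $h$ fix the other constants. This preserves layers, and hence edges between constants. Take a null of $\mathcal C_\alpha$ with $Y$-assignment $\beta$, and choose $\gamma$ such that $\tau=\alpha\cup\beta\cup\gamma$ satisfies $\psi$. Then $h$ sends the successors of the null into
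$$\{d,c',k_1,\dots,k_r\}\cup\{[p,\tau(p)]\mid p\in X\cup Y\}=N(c',\tau).$$
Send the null to a null with successor set $N(c',\tau)$. ◻

**Only-if part.** If $\alpha$ witnesses the truth of $\Phi$, then $\mathcal C_\alpha=\mathcal C$, and Claim 2 gives $c\preceq c'$.

**If part.** Let $h$ witness $c\preceq b$ with $b\neq c$. By Claim 1, $b=c'$, and $h$ fixes all $k_j$ and all $[y,v]$ with $y\in Y$. Also by Claim 1, the equation $h([x,0])=[x,\alpha(x)]$ defines an assignment $\alpha$ to $X$.

Given $\beta$, take a null with successor $c$ and $Y$-assignment $\beta$. Its image is a null with successor $c'$, so the successor set of the image is $N(c',\tau)$ for some $\tau$. This set contains all $[x,\alpha(x)]$, all $[y,\beta(y)]$, and all $k_j$. Hence $\tau$ extends $\alpha\cup\beta$ and satisfies every clause. So $\Phi$ is true. ∎

The same proof covers separability [10], where the tuples to be excluded form an explicit set $\lambda^-$. In the upper bound one guesses $\vec b\in\lambda^-$, and in the lower bound one takes $\lambda^-=\{(c')\}$.

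**Corollary 1.** *QDEF(DL-Lite$_{\mathcal R}$, GLAV, UCQ) is not coNExpTime-hard under polynomial-time reductions, unless NExpTime $=\Sigma_3^p$.*

The hardness argument of [9, Theorem 8] reduces from the complement of the following problem: does a graph given by a circuit have a clique of size $k$, where $k$ is written in *unary*? The argument takes this problem to be NExpTime-complete. However, it is in NP, since one can guess $k$ vertices and evaluate the circuit on each pair. Writing $k$ in binary does not repair the reduction, because the constructed database has more than $k$ constants. The LAV and GAV results of [9] are unaffected.

Without tractability, the cost of ontology reasoning dominates.

**Corollary 2.** *For the class $\mathcal L$ of all Horn ontologies, QDEF($\mathcal L$, GLAV, UCQ) is ExpTime-complete.*

*Proof.* The procedure in Theorem 2 can be simulated in exponential time with oracle calls of polynomial length, and each call takes exponential time. For hardness, let $\mathcal O$ be a normalized $\mathcal{ELI}$ ontology, let $dom(D)=\{c,c'\}$, and let the blocks be $\{B(c)\}$ and $\{A(c')\}$. Then $\{(c)\}$ has no perfect UCQ exactly when $\mathcal O\models A\sqsubseteq B$. Deciding this subsumption is ExpTime-hard [4]. ∎

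Let GLAV$[l,f,e]$ be the class of mappings whose assertions have at most $l$ left-hand atoms, at most $f$ distinguished variables, and at most $e$ right-hand existential variables. Each bound is a fixed number or $\infty$.

**Theorem 3.** *Let $\mathcal L$ be a tractable Horn language, $l\ge1$, $f\ge2$, and $e\ge0$. Then QDEF($\mathcal L$, GLAV$[l,f,e]$, UCQ) is*

1. *coNP-complete if $l<\infty$;*
2. *$\Theta_2^p$-complete if $l=\infty$, and $f<\infty$ or $e=0$;*
3. *$\Pi_3^p$-complete otherwise.*

*Proof.* Once the list of all triggers is available and has polynomial length, the universal stage in Theorem 1 becomes a loop over this list. The test for non-existence is then an NP test.

In case 1, the list can be computed in polynomial time. Hardness is the usual relational argument. Given a nonempty graph $G$, store $G$ and a disjoint triangle in one symmetric binary relation. In a second relation, link $c$ to all vertices of $G$ and $c'$ to all vertices of the triangle. Copy the two relations to two roles. Then $c\preceq b$ for some $b\ne c$ if and only if $G$ is 3-colourable.

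In case 2, if $e=0$, split each assertion into one assertion per right-hand atom, projecting away unused distinguished variables. This preserves $\mathcal M(D)$ and gives $f\le2$. So we may assume $f<\infty$, and there are polynomially many candidate triggers. As in [9], one round of parallel NP queries identifies the triggers, and one more query decides the problem. Two such rounds stay within $\Theta_2^p$ [6]. Hardness is [9, Theorem 7], which is proved for the empty ontology and assertions with one distinguished variable and no right-hand existential variable.

Case 3 is Theorem 2. ∎

The next two lower bounds use one fixed database $D_0$. Its constants are $c,c',d,0,1$ and $c_i,0_i,1_i,*_i,o_i$ for $i=1,2$. It has a unary relation for each set of one or two of these constants.

The left-hand side of an assertion over $D_0$ can name a constant using a one-element relation. It can range over all truth assignments to a set of propositional variables using one atom over a two-element relation per variable. So a single assertion of polynomial size can create a copy of a given pattern, with fresh nulls, for every assignment. We therefore describe the mappings by their blocks.

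Both reductions use the following gadget for a formula $\psi$ of the above form. It has concepts $T_0,T_1$, a role $Q_j$ for each clause $j$, and a role $R_{j,p}$ for each variable $p$ of clause $j$. The block $E_\psi$ contains $T_0(0)$ and $T_1(1)$. For each clause $j$ and each assignment $\tau$ to its variables that satisfies it, $E_\psi$ also contains a null $u_{j,\tau}$ with the atoms
$$Q_j(c',u_{j,\tau})\qquad\text{and}\qquad R_{j,p}(u_{j,\tau},\tau(p))\ \text{ for each variable }p\text{ of }j.$$
For a term $a$ and a map $\pi$ from the clauses and variables of $\psi$ to terms, put
$$K(a,\pi)=\{Q_j(a,\pi(j)),\ R_{j,p}(\pi(j),\pi(p))\mid j\text{ a clause},\ p\text{ a variable of }j\}.$$
In both reductions, all $Q_j$-atoms leaving $c'$ belong to $E_\psi$. This has two consequences.

- **(G1)** If $h$ is a homomorphism from $K(a,\pi)$ to $\mathcal C$ with $h(a)=c'$, then $p\mapsto h(\pi(p))$ is a truth assignment satisfying $\psi$. Indeed, each $\pi(j)$ is sent to some $u_{j,\tau}$, which forces $h(\pi(p))=\tau(p)$ for the variables of $j$.
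- **(G2)** Suppose the terms $\pi(j)$ differ from each other, from $a$, and from all $\pi(p)$. If $h(a)=c'$ and $p\mapsto h(\pi(p))$ satisfies $\psi$, then $h$ extends to a homomorphism from $K(a,\pi)$ to $E_\psi$. It suffices to send each $\pi(j)$ to the matching $u_{j,\tau}$.

**Theorem 4.** *For $\mathcal Q\in\{\mathrm{CQ},\mathrm{UCQ}\}$, QDEF($\emptyset$, GLAV, $\mathcal Q$) restricted to datasets with one tuple is $\Pi_3^p$-complete. Hardness holds for the fixed database $D_0$ and $\lambda=\{(c)\}$.*

*Proof.* The two problems coincide by Proposition 1, and Theorem 2 gives membership. For hardness, take $\Phi=\exists X\forall Y\exists Z\,\psi$ and additional roles $P$ and $V_x$ for $x\in X$. The mapping creates

- the blocks $E_\psi$ and $\{P(c,d)\}$;
- for each $\alpha$, the block $\{P(c',w_\alpha)\}\cup\{V_x(w_\alpha,\alpha(x))\mid x\in X\}$, where $w_\alpha$ is a null;
- for each $\beta$, the block $K(c,\pi_\beta)\cup\{V_x(d,\pi_\beta(x))\mid x\in X\}$, where $\pi_\beta(y)=\beta(y)$ for $y\in Y$ and all other values of $\pi_\beta$ are distinct nulls.

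Only $c$ and $c'$ have $P$-successors. It thus suffices to show that $\Phi$ is true if and only if $c\preceq c'$.

**Only-if part.** Let $\alpha$ witness $\Phi$. Send $c$ to $c'$ and $d$ to $w_\alpha$. Fix all other constants and the nulls of the first two items. For each $\beta$, choose $\gamma$ such that $\psi(\alpha,\beta,\gamma)$ holds. Send $\pi_\beta(x)$ to $\alpha(x)$ and $\pi_\beta(z)$ to $\gamma(z)$, and extend by (G2). This is the required homomorphism.

**If part.** A witness $h$ must send $d$ to some $w_\alpha$. It fixes $0$ and $1$ because of $T_0$ and $T_1$. For every $\beta$, the roles $V_x$ force $h(\pi_\beta(x))=\alpha(x)$. By (G1), $\alpha\cup\beta$ extends to an assignment satisfying $\psi$. ∎

For CQs, a second tuple raises the complexity. Over plain databases, CQ-definability is in coNP for any fixed number of tuples, by the product test recalled in the next proof. Accordingly, the lower bounds of [22, 23] use unboundedly many tuples.

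**Theorem 5.** *QDEF($\emptyset$, GLAV, CQ) is coNExpTime-complete. Hardness holds for the fixed database $D_0$ and $\lambda=\{(c_1),(c_2)\}$.*

*Proof.* For the upper bound we use the product test [5, 22, 23]. Compute the finite structure $\mathcal C$ in exponential time. The system is inconsistent exactly when $\mathcal C$ has a $\bot$-atom. This case and the case $\lambda=\emptyset$ are immediate.

Otherwise, let $\lambda=\{\vec c_1,\dots,\vec c_m\}$. Let $\mathcal C^m$ be the direct power of $\mathcal C$, in which an atom holds if it holds in every coordinate. Let $\vec c$ be the tuple over $\mathcal C^m$ whose $i$-th projection is $\vec c_i$. The projections show that $query(\mathcal C^m,\vec c)$ is complete for $\lambda$. Every complete CQ maps into $(\mathcal C^m,\vec c)$, by combining its $m$ matches. Hence no perfect CQ exists if and only if
$$(\mathcal C^m,\vec c)\to(\mathcal C,\vec b)\quad\text{for some }\vec b\in dom(D)^n\setminus\lambda. \tag{1}$$
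Since $\mathcal C^m$ has exponential size, (1) can be checked in NExpTime.

For the lower bound we use succinct 3-colourability, which is NExpTime-complete [17]. The input is a circuit computing the edge relation of a graph on $\{0,1\}^k$. We encode a colouring by two functions that are checked against each other, a device familiar from dependency quantified Boolean formulas [18].

By the Tseitin transformation, construct in polynomial time a formula $\psi(X_1,X_2,Y_1,Y_2,Z)$ of the above form, with $|X_i|=k$ and $|Y_i|=2$, such that $\psi(\alpha_1,\alpha_2,\beta_1,\beta_2,\cdot)$ is satisfiable exactly when

- $\beta_1\neq00$ and $\beta_2\neq00$;
- $\beta_1=\beta_2$ if $\alpha_1=\alpha_2$;
- $\beta_1\ne\beta_2$ if $(\alpha_1,\alpha_2)$ is an edge.

The graph is 3-colourable if and only if there are functions $f_1,f_2$ such that
$$\psi(\alpha_1,\alpha_2,f_1(\alpha_1),f_2(\alpha_2),\cdot)\ \text{ is satisfiable for all }\alpha_1,\alpha_2. \tag{2}$$

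The mapping creates $E_\psi$ and, for $i=1,2$, the set
$$H_i=\{T_0(0_i),T_1(1_i),T_0(*_i),T_1(*_i)\}\ \cup\bigcup_{\alpha:X_i\to\{0,1\}}K(c_i,\pi^i_\alpha).$$
Here $\pi_\alpha^i$ sends $x\in X_i$ to $0_i$ or $1_i$ according to $\alpha(x)$. It sends all of $X_{3-i}$ to $*_i$ and all of $Y_{3-i}$ to $o_i$. It sends the variables in $Y_i\cup Z$ and the clauses to distinct nulls.

The sets $H_1,H_2,E_\psi$ have pairwise disjoint domains, and each role occurs exactly once in each set $K(\cdot,\cdot)$. So the role atoms of $\mathcal C^2$ that mention a term of $dom(H_1)\times dom(H_2)$ are exactly those in the sets
$$K\big((c_1,c_2),\pi_{\alpha_1,\alpha_2}\big),\qquad\text{where }\pi_{\alpha_1,\alpha_2}(\xi)=\big(\pi^1_{\alpha_1}(\xi),\pi^2_{\alpha_2}(\xi)\big).$$
These sets, with the concept atoms on their terms, form the connected component $H$ of $(c_1,c_2)$. The other components map to $\mathcal C$ by projection. The only constant outside $\lambda$ with a $Q_1$-successor is $c'$. Thus (1) holds if and only if $(H,(c_1,c_2))\to(\mathcal C,c')$.

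Apart from $(c_1,c_2)$, the terms of $H$ are of three kinds.

- For $x\in X_i$, the term $\pi_{\alpha_1,\alpha_2}(x)$ is a pair of constants. It satisfies $T_v$ exactly for $v=\alpha_i(x)$.
- For $y\in Y_i$, the term $\pi_{\alpha_1,\alpha_2}(y)$ pairs a null with a constant. It determines, and is determined by, $y$ and $\alpha_i$.
- For a clause or a variable of $Z$, the term is a pair of nulls. It determines that clause or variable and both $\alpha_1$ and $\alpha_2$.

Terms of the last two kinds satisfy neither $T_0$ nor $T_1$. We show that $(H,(c_1,c_2))\to(\mathcal C,c')$ if and only if functions as in (2) exist.

**Only-if part.** Let $h$ be such a homomorphism. By (G1), each $h\circ\pi_{\alpha_1,\alpha_2}$ gives an assignment satisfying $\psi$. The concepts $T_0,T_1$ force it to agree with $\alpha_i$ on $X_i$. Its restriction to $Y_i$ depends only on $\alpha_i$. Calling this restriction $f_i(\alpha_i)$ gives (2).

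**If part.** Send $(c_1,c_2)$ to $c'$, and each term of the first kind that satisfies $T_v$ to $v$. Send the term of the second kind for $y\in Y_i$ and $\alpha_i$ to $f_i(\alpha_i)(y)$. For each pair $\alpha_1,\alpha_2$, map the terms for $Z$ according to a satisfying assignment given by (2), and extend by (G2). These choices do not conflict, because each term of the third kind belongs to a single pair. ∎

## 6 Computation

The algorithms of [9] for the two best approximations output unions of the queries $q_{\vec c}$. Theorem 1 lets us produce these outputs without ever storing them.

**Theorem 6.** *Let $\mathcal L$ be a tractable Horn language. Given a consistent system with ontology in $\mathcal L$ and a GLAV mapping, a UCQ-minimally complete and a UCQ-maximally sound characterization of $\lambda$ can be computed in polynomial working space, not counting the output.*

*Proof.* Let $\lambda_0$ be the set of $\vec c\in\lambda$ such that $\vec c\preceq\vec b$ implies $\vec b\in\lambda$. By Proposition 1, the union $\bigcup_{\vec c\in\lambda}q_{\vec c}$ is complete, and its certain answers are contained in those of every complete UCQ. Likewise, $\bigcup_{\vec c\in\lambda_0}q_{\vec c}$ is sound and returns all of $\lambda_0$, while every sound UCQ returns a subset of $\lambda_0$.

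By Theorem 1, $\lambda_0$ can be computed in polynomial space. To print $q_{\vec c}$, enumerate the candidate triggers, test each by exhaustive search, and print the blocks of the actual triggers, followed by the $\top$-atoms. This also takes polynomial space. ∎

The exponential size of the output cannot be avoided by choosing other queries.

**Theorem 7.** *For each $k\ge1$ there is an instance of size polynomial in $k$, satisfying the restrictions of Theorem 2, for which a perfect UCQ exists and every perfect UCQ has a disjunct with at least $2^k$ variables.*

*Proof.* Take $\Sigma_\Phi$ and $\lambda=\{(c)\}$ from Theorem 2, with $|X|=|Y|=|Z|=k$ and
$$\psi=(z_1\vee\dots\vee z_k)\wedge\bigwedge_{i=1}^k\big((\neg z_i\vee x_i\vee y_i)\wedge(\neg z_i\vee\neg x_i\vee\neg y_i)\big).$$
That construction does not use the bound on the length of clauses. Reading assignments as bit strings, $\psi(\alpha,\beta,\cdot)$ is satisfiable exactly when $\alpha\ne\beta$. So $\Phi$ is false and a perfect UCQ exists.

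Any perfect UCQ has a disjunct $q$ with a match in $\mathcal C$ at $c$. Suppose $q$ has fewer than $2^k$ variables. Then there is a bit string $\alpha$ such that the match uses no null with $Y$-assignment $\alpha$. The match therefore lies in $\mathcal C_\alpha$. Composing it with the homomorphism of Claim 2 gives $(c')\in cert_{\Sigma_\Phi}(q)$, a contradiction. ∎

On these instances both best approximations are perfect, so the same lower bound applies to them.

## 7 Conclusions

UCQ-definability under GLAV mappings is $\Pi_3^p$-complete for DL-Lite$_{\mathcal R}$ and for all tractable Horn languages, although the defining query may have to be exponentially large. The three quantifiers correspond to choosing the images of the constants, choosing a block, and choosing the image of that block. For CQs and empty ontologies, two tuples already make the problem coNExpTime-complete.

Questions that our proofs leave unanswered include (*i*) whether the $\Pi_3^p$ bound survives functionality assertions, which can merge nulls of different blocks; (*ii*) the complexity for existential rules of higher arity, where the depth argument of Lemma 3 does not apply; and (*iii*) the complexity of deciding whether a perfect UCQ of a given size exists.
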